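# FROM TIE-BREAKING TO LIBRARY SIZE: SHARP LIMITS FOR PLUG-IN CARVING ON PARETO REPORTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scalar carving gives exact inference conditional on a complete Pareto report when scores are Gaussian with known covariance. In applications it is run on $n$ bounded records with an estimated covariance, and the available convergence rate requires a fixed number $K$ of candidates. We study how fast $K$ can grow. Records are i.i.d., the number $d\ge2$ of objectives and the selection fraction $f$ are fixed, and the target variance and report probability are bounded below. The answer depends on how ties are broken. Without tie-breaking noise, any $K\gg n^{1/4}$ admits a library whose report has probability one and whose carving interval has coverage tending to zero. With independent Gaussian jitter of fixed size on the standard-error scale, the pivot is asymptotically uniform given the report whenever $\log K=o(n/\log n)$ for $d=2$, or $\log K=o(n/\log^3n)$ for $d\ge3$. The dependence between candidates is unrestricted. For $f\ne1/2$, explicit libraries show that both conditions are necessary for uniform validity.

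## 1 INTRODUCTION

A Pareto shortlist is usually evaluated on the records that selected it. Anonymous (2027), our source paper, shows how to condition on the complete list of reported labels. Those labels supply a dominator for every omitted candidate, so the selection event can be reconstructed quickly along an inferential line. Scalar carving then gives an exact Gaussian pivot, and the computation scales to a thousand candidates.

The statistical guarantee for real scores scales less well. Theorem 2 of the source gives pivot error $O(n^{-1/4})$ for bounded records in fixed dimension, under variance, spectral and report-probability envelopes. Its explicit bound sums over roughly $Ksd$ comparisons, where $s$ is the report size. The bound is trivial once the number of comparisons with positive variance is much larger than $\sqrt n$. We ask whether the procedure itself has this limitation.

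Without tie-breaking noise, it does. The source constructs supports with about $Ks$ components to obtain a computational lower bound. We align these components with the lattice of possible sample means. Every dataset then gives the same report, yet carving applies a large selection correction and misses the target.

The source's experiments also add a small Gaussian jitter to the selection scores. Averaging over this jitter changes the admissible library size from polynomial to nearly exponential in $n$. The new limit is set by the geometry of Pareto dominance and differs between two and three objectives.

Our contributions, in the setting of Section 2, are:

1. **Failure without jitter.** Coverage can tend to zero on a probability-one report as soon as $(s-1)(K-s)\gg\sqrt n$. With $n=5000$ and 37 candidates, a nominal 95% interval can have coverage below 4%.
2. **Validity with jitter.** We bound the pivot error with logarithmic dependence on $K$ and $s$. The bound needs no spectral envelope and no lower bound on comparison variances.
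3. **A matching threshold.** For fixed jitter size and $f\ne1/2$, the worst-case error over non-rare reports vanishes exactly when $\log K=o(n/\log n)$ for $d=2$, and exactly when $\log K=o(n/\log^3n)$ for $d\ge3$.

## 2 Bounded Evaluation and Validity Targets

Let $X_1,\dots,X_n\in[-1,1]^{K\times d}$ be i.i.d. score tables with mean $\theta$ and covariance $\Sigma$, where $K,d\ge2$. Larger scores are better. Fix $f\in(0,1)$ and take $n$ with $a=fn$ integral. A prespecified set $A$ of $a$ records gives

$$x=\sqrt a\,\overline X_A,\qquad S=x+\tau\zeta .$$

The *jitter* $\zeta$ has independent standard normal entries and is independent of the records. We take $0\le\tau\le1$; the source's image experiments use $\tau=10^{-3}$ in these units. The report $\widehat{\mathcal P}(S)$ is the set of nondominated labels.

Fix a report $P$ of size $s$ and probability $\pi>0$. It prescribes a target $\eta^\top\theta$ with $\|\eta\|_1\le2$ and $\sigma^2=\eta^\top\Sigma\eta\ge\sigma_*^2>0$. This includes coordinates and pairwise contrasts. Put

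$$y_i=\frac{\eta^\top(X_i-\theta)}{\sigma},\qquad Y=\frac{\sum_{i\in A}y_i}{\sqrt a},\qquad H=\frac{\sum_{i\notin A}y_i}{\sqrt{n-a}},\qquad \rho=\frac{\Sigma\eta}{\sigma}.$$

**Plug-in pivot.** Write $\gamma$ for standard Gaussian measure, $\overline\Phi=1-\Phi$ and $\kappa=\sqrt{f/(1-f)}$. Define

$$F(u,E)=\frac1{\gamma(E)}\int_E\Phi(u-\kappa w)\,\gamma(dw).$$

The full-sample unbiased covariance gives $\widehat\sigma$ and $\widehat\rho=\widehat\Sigma\eta/\widehat\sigma$. With $\widehat v=\widehat\sigma/\sigma$, the estimated support and the pivot at the true target are

$$\widehat E=\{w:\widehat{\mathcal P}(S+\widehat\rho\,(w-Y/\widehat v))=P\},\qquad G=F\big((H+\kappa Y)/\widehat v,\ \widehat E\big).$$

This is the pivot of the source's Theorem 2. An undefined pivot may take any value in $[0,1]$. The equal-tail interval covers exactly when $\alpha/2\le G\le1-\alpha/2$.

**Worst-case error.** We study

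$$\Delta=\sup_{0\le t\le1}\big|\mathbb P(G\le t\mid\widehat{\mathcal P}(S)=P)-t\big|,$$

where probability is over records and jitter. For fixed $d,f,\tau$, let $\Delta_n^*(K,s)$ be the supremum of $\Delta$ over libraries with at most $K$ candidates, reports with at most $s$ labels and $\pi\ge1/5$, and targets with $\sigma\ge1/2$. Finally, set

$$k_d=1\ \text{ for } d=2,\qquad k_d=3\ \text{ for } d\ge3,\qquad \Gamma_s=\{\log(2s)\}^{k_d/2}.$$

## 3 From Disconnected Supports to Vanishing Coverage

A Gaussian pivot weights each support component by its Gaussian mass. With discrete scores, a very short component can have large probability because it contains a lattice point.

**Theorem 1 (Failure without jitter).** *Let $\tau=0$, and fix $d\ge2$ and $f\in(0,1)$. Suppose $2\le s_n<K_n$ and $(s_n-1)(K_n-s_n)/\sqrt n\to\infty$. There are libraries of at most $K_n$ candidates with the following properties.*

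1. *Every score is an affine function of one fair bit per record.*
2. *One report, with at most $s_n$ labels, has probability one.*
3. *For a reported coordinate with $\sigma=1/2$, the pivot $G$ tends to zero in probability.*

*Thus $\Delta\to1$, and coverage tends to zero at every fixed level $\alpha\in(0,1)$. For $n=5000$ and $f=0.6$, such a library with 37 candidates gives the 95% interval coverage below $0.04$.*

Taking $s_n=\lceil K_n/2\rceil$ covers every $K_n\gg n^{1/4}$. The report carries no information in these examples, so the ordinary full-sample interval is asymptotically valid. The selection correction causes the failure. Appendix A.1 gives the construction.

## 4 From Tie-Breaking Noise to Exponential Libraries

We summarize the report event by one number. For a table $z$, define

$$M_1(z)=\max_{i\notin P}\min_{p\in P}\max_c\,(z_{ic}-z_{pc}),\qquad M_2(z)=\max_{p\ne q\in P}\min_c\,(z_{pc}-z_{qc}),$$

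with empty maxima equal to $-\infty$. The *margin* is $M=\max(M_1,M_2)$. As the source shows, $P$ is the front exactly when its members do not dominate one another and each omitted label has a dominator in $P$. Hence $M(z)<0$ implies $\widehat{\mathcal P}(z)=P$, and $M(z)>0$ implies $\widehat{\mathcal P}(z)\ne P$. The margin is 2-Lipschitz in the maximum norm.

**Proposition 1 (Anti-concentration of the margin).** *For every fixed table $z$ and all $\tau,r>0$,*

$$\mathbb P\big(|M(z+\tau\zeta)|\le r\big)\le C_d\,\Gamma_s\,r/\tau .$$

The bound does not depend on $K$. Its proof uses only the jitter of the reported labels.

**Theorem 2 (Validity with jitter).** *In the setting of Section 2 with $0<\tau\le1$, put*

$$\delta=\frac{\Gamma_s}{\tau}\left\{\sqrt{\frac{\log K}{n}}+\frac{\log(sn)}{n^{1/4}}\right\}.$$

*There is a constant $C$, depending only on $d,f,\sigma_*$, such that*

$$\Delta\le\frac{C}{\pi}\,\delta\sqrt{\log(e+1/\delta)}.$$

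The proof does not approximate the score table by a Gaussian table. It changes about $\sqrt n$ records so as to move $Y$ close to an independent normal value. A lower bound on the margin is witnessed by the reported rows and at most one omitted row. The replacement noise therefore needs control on only $s+1$ rows. The other rows enter through a drift of order $\sqrt{\log K/n}$. Appendices A.2–A.4 contain the proofs.

## 5 Libraries at the Threshold

That drift cannot be removed. The best scores in a large library can depend on the target's error through their conditional variance. The plug-in line captures this dependence with the wrong slope.

**Theorem 3 (Lower bound with jitter).** *Fix $d\ge2$, $0<\tau\le1$ and $f\ne1/2$. Put $\bar s=\min(s,n)$ and*

$$\varrho=\Gamma_{\bar s}\sqrt{(\log K)/n}.$$

*There is $c>0$ such that, for all sufficiently large $n$, all $s\ge2$ and all $K$ with $\log K\ge\sqrt n\log^7n$,*

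$$\Delta_n^*(K,s)\ge c\min(1,\varrho).$$

In the construction, the report probability varies with $Y$. Nevertheless, the estimated support has nearly full Gaussian mass, so carving applies almost no correction.

The exponent $k_d$ reflects how witnesses can be arranged. With two objectives, we give each of many groups of omitted labels one critical witness. A third objective lets each group have many interchangeable witnesses that do not dominate one another. This makes the transition between reports sharper by a factor of order $\log s$ (Appendix A.5).

**Corollary 1 (Exact threshold).** *Fix $d\ge2$, $0<\tau\le1$ and $f\ne1/2$. For any sequences $K_n,s_n\ge2$,*

$$\Delta_n^*(K_n,s_n)\to0\quad\Longleftrightarrow\quad \log K_n\cdot\{\log(2\bar s_n)\}^{k_d}=o(n).$$

*Without a restriction on report size, the condition is $\log K_n=o(n/\log^{k_d}n)$. In the range of Theorem 3,*

$$c\min(1,\varrho)\le\Delta_n^*(K,s)\le C\varrho\sqrt{\log(e+1/\varrho)}.$$

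## 6 Related Work

**Carving and Pareto reports.** Data carving is due to Fithian et al. (2014). Drysdale (2023) gives its scalar form, and Kivaranovic & Leeb (2024) bound its interval length. The closest work is Anonymous (2027). We use its witness characterization, adapt its many-component example, and reuse its argument for averaging away the inverse support mass.

**Selective inference beyond Gaussian data.** Tian & Taylor (2018) and Panigrahi (2023) establish asymptotic validity through randomization and carving; the idea that randomization regularizes selective pivots comes from this literature. Tibshirani et al. (2018) prove fixed-dimensional uniform validity and a high-dimensional failure for sequential regression. Tian & Taylor (2017) allow growing affine selection events with known covariance. When their influence parameter has order $n^{-1/2}$, their condition requires the logarithm of the number of constraints to be $o(n^{1/8})$. Our results locate the threshold for a nonconvex event with estimated covariance.

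**High-dimensional approximation and influences.** Chernozhukov et al. (2017) give Gaussian approximations over rectangles with logarithmic dimension dependence. Peccati & Turchi (2021) treat Gaussian min–max statistics, with an anti-concentration bound that sums over rows. Proposition 1 combines a derivative formula in the style of Russo (1981) with the empty-range argument of Clarkson & Shor (1989). Its logarithmic influence estimate parallels that of Boppana (1997). The witness groups in Theorem 3 use the tribes construction of Ben-Or & Linial (1985).

## 7 Discussion and Conclusion

**Scope and limitations.** The results concern the plug-in scalar pivot and do not limit other procedures. Theorem 2 averages over jitter, retains the factor $1/\pi$, and is numerically uninformative at $n=5000$ and $\tau=10^{-3}$. For fixed $K$, it is weaker than the source's rate by logarithmic factors. We do not claim that its $n^{-1/4}$ term or its dependence on $\tau$ is optimal. At $f=1/2$, Theorem 2 holds, but the leading slope error in our example cancels and we leave necessity open.

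**Conclusion.** Without jitter, plug-in carving can fail completely at library sizes that the reconstruction algorithm handles easily. With fixed jitter, it is asymptotically valid on non-rare reports for nearly exponential libraries. For $f\ne1/2$, Corollary 1 gives the exact extent of that range.

## A PROOFS

Constants $c,C$ may change between occurrences. Vector inequalities are coordinatewise.

### A.1 Proof of Theorem 1

It suffices to take $d=2$, since further objectives can be identically zero. Write $m=K-s$ and $J=(s-1)m$. After reducing $s$ and $m$, assume $J\le a/2$ and $J/\sqrt n\to\infty$. Put

$$L=\frac{2J}{3\sqrt a},\qquad u_0=\lceil a/2-2J/3\rceil,\qquad \varepsilon=e^{-4L^2}.$$

Remove from $[-2a,2a]$ the $s-1$ gaps

$$(u_0+pm+\varepsilon,\ u_0+pm+1-\varepsilon),\qquad 0\le p\le s-2.$$

Call the remaining intervals $[l_p,r_p]$, $1\le p\le s$.

Each record draws a fair bit $B$. Reported label $p$ scores $(r_p,-l_p)/(4a)$. Omitted label $i\in\{0,\dots,m-1\}$ scores $(B-i/a,\,-B+i/a)/4$. Add $B-1/2$ to every first coordinate, which preserves dominance. All scores lie in $[-1,1]$. The target is the first coordinate of reported label 1, so $\sigma=1/2$ and $y=2B-1$.

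Let $u=\sum_{j\in A}B_j$. The reported labels are mutually incomparable, and $p$ dominates $i$ exactly when $u-i\in[l_p,r_p]$. For real $u\in[-a,2a]$, the report is therefore $P$ except on

$$\bigcup_{k=u_0}^{u_0+J-1}(k+\varepsilon,\ k+1-\varepsilon).$$

No integer is excluded, so $\pi=1$.

All scores are affine in $B$, which gives $\widehat\rho=\widehat v\rho$. The point $w$ on the plug-in line thus corresponds to $u=a/2+\widehat v\sqrt a\,w/2$. Let $w_-$ and $w_+$ correspond to $u_0$ and $u_0+J$. The support contains $[w_+,w_++1]$. Between $w_-$ and $w_+$ it consists of $J+1$ pieces, each of length at most $4\varepsilon/(\widehat v\sqrt a)$. With $U=H+\kappa Y$,

$$G\le\Phi(U/\widehat v-\kappa w_+)+\frac{\Phi(w_-)+4(J+1)\varepsilon/(\widehat v\sqrt a)}{\gamma([w_+,w_++1])}.\tag{1}$$

Here $L\to\infty$ and $U=O_{\mathbb P}(1)$. In probability, $\widehat v\to1$, $w_+/L\to1$ and $w_-/L\to-2$. Both terms in (1) tend to zero in probability.

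For the finite example take $a=3000$, $s=19$, $m=18$, $u_0=1313$ and $\varepsilon=10^{-12}$. Then $U=\sum_{j\le n}y_j/\sqrt{2000}$ and $\widehat v^2=n(1-\bar y^2)/(n-1)$. When $-8\le U\le4.1$,

$$0.997\le\widehat v\le1.0002,\qquad 5\le w_+\le5.02,\qquad w_-\le-6.8.$$

The two terms in (1) are at most $\Phi(-2)<0.023$ and $0.001$, so the interval misses. Hoeffding's inequality bounds the remaining probability by $e^{-4.1^2/5}+e^{-8^2/5}<0.04$. □

### A.2 Proof of Proposition 1

Rescale so that $\tau=1$, and condition on the omitted rows. The reported rows $Z_p\sim\mathcal N(z_p,I_d)$ are independent.

**A derivative bound.** Let $Z^{(p)}$ replace row $p$ by an independent copy $Z'_p$. For a Borel set $\mathcal C$, put

$$I=\sum_p\mathbb P(Z\notin\mathcal C,\ Z^{(p)}\in\mathcal C).$$

Let $\xi_p$ and $\xi'_p$ be the coordinate sums of $Z_p-z_p$ and $Z'_p-z_p$. Differentiating the Gaussian density and exchanging the two copies gives

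$$\frac{d}{du}\mathbb P(Z+u\mathbf 1\in\mathcal C)\Big|_{u=0}=\sum_p\mathbb E[\xi_p;Z\in\mathcal C]=\sum_p\mathbb E[\xi'_p-\xi_p;\ Z\notin\mathcal C,\ Z^{(p)}\in\mathcal C].$$

The variable $\xi'_p-\xi_p$ is $\mathcal N(0,2d)$. Its expected excess over $2\sqrt{d\log(2s)}$ is at most $\sqrt d/s$. The derivative is therefore at most

$$\sqrt d\,\{2I\sqrt{\log(2s)}+1\}.\tag{2}$$

Our bounds on $I$ hold for all means, so they apply at every $u$.

**Comparisons within the report.** Put each reported label in a set $\mathcal J$ independently with probability $1/2$. Let $M_{\mathcal J}$ restrict the maximum defining $M_2$ to $p\in\mathcal J$, $q\notin\mathcal J$. Given $Z$, we have $M_{\mathcal J}=M_2$ with probability at least $1/4$.

Fix $\mathcal J$ and the rows outside it. The event $M_{\mathcal J}\ge-u$ says that some $Z_p+u\mathbf 1$, $p\in\mathcal J$, belongs to a fixed set. If the membership probabilities sum to $b$, then $I\le be^{-b}\le1$. By (2),

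$$\mathbb P(|M_2|\le r)\le Cr\sqrt{\log(2s)}.$$

**Witnesses for omitted labels.** It remains to bound $\mathbb P(M_2<0,|M_1|\le r)$. Take $\mathcal C=\{M_2<0,M_1\le0\}$. Then $Z+u\mathbf 1\in\mathcal C$ means $M_2<0$ and $M_1\le u$.

Call $t\in\mathbb R^d$ *uncovered* if no row satisfies $Z_p\ge t$. Define

$$\Lambda=\sup_{t\text{ uncovered}}\sum_p\mathbb P(Z'_p\ge t),$$

where the probabilities are over the new copies. If $M_2\ge0$, only a member of one fixed violating pair can repair the violation. If $M_1>0$, the new row must cover one fixed uncovered point. Hence

$$I\le2+\mathbb E[\Lambda;M_2<0].\tag{3}$$

**Any number of objectives.** For uncovered $t$, put $t^*_c=\max\{Z_{pc}:Z_{pc}<t_c\}$, allowing $-\infty$. The open orthant above $t^*$ contains every point $\ge t$ and contains no row of $Z$. It is one of at most $(s+1)^d$ orthants, each defined by at most $d$ rows.

Condition on the defining rows of one such orthant. If its membership probabilities sum to more than $d+v$, the remaining rows avoid it with probability at most $e^{-v}$. Thus $\mathbb P(\Lambda>d+v)\le(s+1)^de^{-v}$, and $I\le C\log(2s)$. With (2), this proves the case $d\ge3$.

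**Two objectives.** Sort the means separately in each objective. Let $b$ be the sum of $\overline\Phi(g)$ over all consecutive gaps $g$ in both lists. Let $N$ count entries that fall below the preceding mean in their list. It is a sum of independent indicators with mean $b$.

Fix an uncovered $t$. Among labels with $z_{pc}\le t_c$, all but the last have $\mathbb P(Z'_{pc}\ge t_c)\le\overline\Phi(g)$, where $g$ is the gap to the next mean. Over both objectives, these labels contribute at most $2+b$ to $\Lambda$. Every other label satisfies $Z_{pc}<t_c<z_{pc}$ for some $c$. With at most one exception per objective, it is counted by $N$. Therefore $\Lambda\le4+b+N$.

Two labels separated by a gap $g$ in one objective are comparable with probability at least $\overline\Phi(g/\sqrt2)\ge\overline\Phi(g)$. To see this, condition on their order in the other objective. The consecutive pairs form four matchings, one of which carries at least a quarter of $b$. Independence within that matching gives $\mathbb P(M_2<0)\le e^{-b/4}$. By Cauchy–Schwarz,

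$$\mathbb E[\Lambda;M_2<0]\le C(1+b)e^{-b/8}\le C.$$

Equations (2) and (3) finish the proof. □

### A.3 Stability of the margin under a tilt

Let $Q$ be the record law. Define

$$\psi(\lambda)=a\log\mathbb Ee^{\lambda y_1/\sqrt a},\qquad dQ_\lambda=e^{\lambda y/\sqrt a-\psi(\lambda)/a}\,dQ.$$

Let $\Pi_\lambda$ couple $\mathcal D^0\sim Q^a$ with $\mathcal D\sim Q_\lambda^a$ by the usual maximal coupling, independently for each record. Write $(x^0,Y^0)$ and $(x,Y)$ for their statistics, all defined using the original $\theta$ and $\sigma$. Put

$$r=\sqrt{(\log K)/n}+n^{-1/4}\log(sn).$$

**Lemma 1.** *Suppose $n$ is large, $1\le L\le2\sqrt{\log n}$ and $|\lambda|\le2L$. For every fixed table $z$, with $\Pi_\lambda$-probability at least $1-Cn^{-3}$,*

$$|M(x-\lambda\rho+z)-M(x^0+z)|\le CLr,\qquad |Y-Y^0-\lambda|\le Cn^{-1/4}\log n.$$

*Proof.* Since $y$ is bounded, $dQ_\lambda/dQ=1+O(L/\sqrt n)$. Given either sample, the records therefore change independently, each with probability at most $CL/\sqrt n$.

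Put $e=x-x^0-\lambda\rho$. Taylor expansion and $\rho=\mathbb E[y_1X_1]$ give $\|\mathbb Ee\|_\infty\le CL^2/\sqrt n$. Up to a constant, each entry of $\mathbb E[e\mid\mathcal D^0]$ is $a^{-1/2}$ times a sum of independent terms bounded by $CL/\sqrt n$. Hoeffding's inequality over all $Kd$ entries gives

$$\|\mathbb E[e\mid\mathcal D^0]\|_\infty\le CL\sqrt{\log(Kn)/n}\le CLr$$

outside probability $n^{-3}$.

Given $\mathcal D^0$, take the reported rows and an omitted row attaining $M_1(x^0+z)$, if there is one. On these rows, each entry of $e-\mathbb E[e\mid\mathcal D^0]$ is a sum of independent centered terms bounded by $C/\sqrt n$, with total variance at most $CL/\sqrt n$. Bernstein's inequality bounds all these entries by $Cn^{-1/4}\log(sn)$ outside conditional probability $n^{-3}$.

Keeping the same maximizing labels in the definition of $M$ now gives

$$M(x^0+z+e)\ge M(x^0+z)-CLr.$$

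For the reverse inequality, condition on $\mathcal D$ and choose the omitted row for $x-\lambda\rho+z$. The same argument applies. The bound for $Y$ follows from the same two concentration inequalities for one coordinate, using $\mathbb Ey_1^2=1$. □

### A.4 Proof of Theorem 2

We may assume that $n$ is large and $\delta\le1/2$. Put $L=2\sqrt{\log(1/\delta)}$, which meets the condition of Lemma 1. Note that $r\le C\delta$.

**Two nearby experiments.** Define measures for $(\lambda,\mathcal D^0,\mathcal D)$ by

$$d\mathbb P^0=\phi(Y^0+\lambda)\,d\lambda\,d\Pi_\lambda,\qquad d\mathbb P^1=\phi(Y)e^{\psi(\lambda)-\lambda^2/2}\,d\lambda\,d\Pi_\lambda .$$

Under $\mathbb P^0$, the variable $W=Y^0+\lambda$ is standard normal and independent of $\mathcal D^0\sim Q^a$. Under $\mathbb P^1$, the pair $(\lambda,\mathcal D)$ has law $\phi(Y-\lambda)\,d\lambda\,dQ^a$, so $\mathcal D\sim Q^a$. Both are probability measures. Adjoin independent jitter and held-out records, and compute $S$ and $G$ with selection sample $\mathcal D$. Then $\mathbb P^1$ is the actual experiment.

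By Berry–Esseen, $|Y^0|,|W|\le L$ outside $\mathbb P^0$-probability $C\delta$. Also $d\mathbb P^0\le d\lambda\,d\Pi_\lambda$, so Lemma 1 transfers to $\mathbb P^0$ on $|\lambda|\le2L$, with failure probability $CLn^{-3}$. On the resulting event,

$$\log\frac{d\mathbb P^1}{d\mathbb P^0}=\psi(\lambda)-\frac{\lambda^2}2+\frac{W^2-Y^2}2=O\big(L^3n^{-1/2}+Ln^{-1/4}\log n\big).$$

The total variation distance is thus at most $CL\delta$. We work under $\mathbb P^0$ from now on.

**Comparing supports.** Put

$$M^0(w)=M(x^0+\rho(w-Y^0)+\tau\zeta),\qquad E^0=\{w:M^0(w)<0\},\qquad q=\gamma(E^0).$$

These are measurable with respect to $\mathcal F=\sigma(\mathcal D^0,\zeta)$.

Given $\zeta$, apply Lemma 1 to $z=v\rho+\tau\zeta$, first with $v=\lambda$ and then with each fixed $|v|\le2L$. By Fubini and Markov, the exceptional values of $v$ have Lebesgue measure at most $1/n$, outside probability $CL^2n^{-2}$. We use these bounds at $v=w-Y^0$.

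Under the actual experiment, Hoeffding's inequality gives

$$\|\widehat\rho-\rho\|_\infty\le Cr,\qquad |\widehat v-1|\le C\sqrt{(\log n)/n},\qquad |H|\le C\sqrt{\log n}$$

outside probability $1/n$. Total variation transfers these bounds to $\mathbb P^0$. Together with Lemma 1, they give

$$\|\widehat\rho(w-Y/\widehat v)-\rho(w-W)\|_\infty\le CLr\qquad(|w|\le L).$$

Consequently, outside probability $CL\delta$,

$$|M(S)-M^0(W)|\le C_1Lr,\qquad |M(S+\widehat\rho(w-Y/\widehat v))-M^0(w)|\le C_1Lr.$$

The second inequality holds for all $|w|\le L$ apart from a set of measure $1/n$.

Define the $\mathcal F$-measurable variable

$$J=\gamma\{w:|M^0(w)|\le C_1Lr\}+2\overline\Phi(L)+1/n.$$

Proposition 1, applied given $\mathcal D^0$, yields $\mathbb EJ\le CL\delta$. Since $W$ is independent of $\mathcal F$, this also bounds $\mathbb P^0(|M^0(W)|\le C_1Lr)$. Outside probability $CL\delta$, we therefore have

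$$\gamma(\widehat E\triangle E^0)\le J,\qquad \widehat{\mathcal P}(S)=P\iff W\in E^0 .$$

**Comparing pivots.** This last step follows Appendices O.1–O.2 of the source. Subtracting the two ratios defining $F$ gives

$$|F(u,E)-F(u',E')|\le|u-u'|+2\gamma(E\triangle E')/\gamma(E).$$

This also holds under our convention when $\gamma(E')=0$. Put $G^0=F(H+\kappa W,E^0)$. On the preceding event, $|G-G^0|\le C\delta+2J/q$.

If $H$ were standard normal, $G^0$ would be uniform given $\mathcal F$ and $W\in E^0$, by the probability integral transform. Since $G^0$ is increasing in the independent variable $H$, Berry–Esseen gives

$$\sup_{0\le t\le1}|\mathbb P^0(W\in E^0,\ G^0\le t\mid\mathcal F)-tq|\le C/\sqrt n.$$

Apply this at $t\pm(C\delta+2J/q)$, truncated to $[0,1]$, and take expectations. The factor $q$ cancels, leaving

$$\mathbb P^1(\widehat{\mathcal P}(S)=P,\ G\le t)=t\,\mathbb Eq+O(L\delta)$$

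uniformly in $t$. At $t=1$ this reads $\pi=\mathbb Eq+O(L\delta)$. Subtracting $t\pi$ and dividing by $\pi$ proves the theorem. □

### A.5 Proof of Theorem 3

Constants may now depend on $\tau$. Replace $s$ by $\min(s,\lfloor n^{1/4}\rfloor)$, which changes $\Gamma_{\bar s}$ by a bounded factor. Set

$$\ell=\log n,\qquad R=\lfloor\sqrt{s-1}\rfloor,\qquad g=\sqrt a/(8R).$$

There will be $R$ groups, each with $m$ reported witnesses. Take $m=1$ if $d=2$, and $m=R$ otherwise.

**The witness threshold.** Let $T$ be the minimum over groups of the largest second-coordinate jitter $\zeta$ among the group's witnesses. Then

$$\mathbb P(T>z)=(1-\Phi(z)^m)^R.$$

If $T\le z$, only a member of one fixed failing group can repair the event $T>z$. Thus

$$I\le m\overline\Phi(z)\min\{1,Re^{-m\overline\Phi(z)}\}\le\min(m,1+\log R),$$

and (2) bounds the density of $T$ by $C\Gamma_s$.

Choose $z_1<z_2$ with $\Phi(z_j)^m=j/(4R)$. Then $\mathbb P(T>z_2)\ge1/2$ and $\mathbb P(z_1<T\le z_2)\ge1/8$. Since $\phi/\Phi$ is decreasing,

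$$\log2\ge(z_2-z_1)\,m\phi(z_2)/\Phi(z_2).$$

As $R\to\infty$, Mills' ratio makes the last factor asymptotic to $\sqrt{2\log R}$ for $m=1$, and to $\sqrt2\log^{3/2}R$ for $m=R$. Hence $z_2-z_1\le C/\Gamma_s$ for all $R$. Covering this interval shows that, for each $v>0$, some $z_0\in[z_1,z_2]$ satisfies

$$\mathbb P(|T-z_0|\le v)\ge c\min(1,v\Gamma_s).\tag{4}$$

Also $|z_0|\le C\sqrt\ell$.

**The library.** For a small constant $\vartheta_0\le1/20$, put

$$h=\min\{2\vartheta_0\sqrt a,\sqrt{(\log K)/2}\},\qquad \vartheta=\frac h{2\sqrt a},\qquad \beta=\frac{\log\cosh\vartheta}{4\vartheta},\qquad \beta'=\frac f4\tanh\vartheta .$$

The difference $\beta_*=\beta'-\beta$ equals $(2f-1)\vartheta/8+O(\vartheta^3)$. As $f\ne1/2$, we can choose $\vartheta_0$ so that $|\beta_*|\ge c\vartheta$. Choose $z_0$ by (4) with $v=|\beta_*|$, and define

$$t_0=\tfrac14\sqrt a\tanh\vartheta+\tau^2h,\qquad \psi_0=\tfrac a2\log\cosh\vartheta+\tfrac12\tau^2h^2,\qquad N=\lceil e^{ht_0-\psi_0}\rceil.$$

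We have $0\le ht_0-\psi_0\le h^2$, so $N\le2\sqrt K$.

Each group has $N$ omitted labels. Record $i$ draws a fair bit $B_i$, with $y_i=2B_i-1$. For each omitted label it also draws an independent $\epsilon_i$, uniform on $\{-1/2,1/2\}$. The table specifies $x=\sqrt a\,\overline X_A$ for $b\le R$ and $k\le m$.

| Label | Objective 1 | Objective 2 | Objectives $3,\dots,d$ |
|---|---|---|---|
| Witness $k$ of group $b$ | $Y/2+bg+k\ell^2$ | $t_0-\tau z_0-b\ell^2+\beta'Y$ | $\sqrt a/2-k\ell^2$ |
| Final label | $Y/2+\sqrt a/2$ | $t_0-(R+1)\ell^2$ | $\sqrt a/2$ |
| Omitted label of group $b$ | $Y/2+(b-\frac12)g$ | $a^{-1/2}\sum_{i\in A}B_i\epsilon_i-b\ell^2$ | $0$ |

To obtain record scores, divide constants by $\sqrt a$, replace $Y$ by $y_i$, and replace the normalized sum by $B_i\epsilon_i$. For large $n$, these scores lie in $[-1,1]$ and there are at most $K$ labels. Let $P$ consist of the witnesses and the final label, so $|P|\le s$. The target is the first objective of one witness, with $\sigma=1/2$.

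**Extreme omitted scores.** For an omitted label with jitter $(\zeta_1,\dots,\zeta_d)$, write

$$D=a^{-1/2}\sum_{i\in A}B_i\epsilon_i+\tau\zeta_2,\qquad V=n^{-1}\sum_{i\le n}B_i\epsilon_i .$$

Put $t_Y=t_0+\beta Y$. We claim that the following hold outside probability $C/n$.

1. $|Y|,|H|\le\ell$. Jitter entries have absolute value at most $\ell$ for reported labels and at most $2h$ for omitted labels.
2. Every omitted label satisfies $D\le t_Y+\ell^3/h-\zeta_1^2/(4h)$.
3. Every group has an omitted label with $D\ge t_Y-2\ell^3/h$.
4. Every omitted label with $D\ge t_Y-\ell^2$ satisfies $|V-\beta'|\le2\ell^2n^{-1/4}$.

Property 1 follows from tail bounds, $N\le2e^{h^2}$ and $n^{1/4}\le h\le\sqrt a/10$.

For the others, condition on the bits, with $|Y|\le\ell$. The omitted labels are then independent, and $\log\mathbb Ee^{hD}=\psi_0+h\beta Y$. Let $\widetilde{\mathbb E}$ denote expectation after tilting by $e^{hD}$. For any event $\mathcal B$ concerning one label,

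$$N\,\mathbb P(\mathcal B)=c_N\,\widetilde{\mathbb E}[e^{h(t_Y-D)};\mathcal B],\qquad 1\le c_N\le2.\tag{5}$$

The tilt leaves $\zeta_1$ standard normal. The expected number of violations of property 2 in one group is therefore at most $2e^{-\ell^3}\mathbb Ee^{\zeta_1^2/4}=2\sqrt2e^{-\ell^3}$.

Under the tilt, $D$ has mean $t_0+O(\ell)$. It is the sum of a variable with variance at most one and an independent normal with variance $\tau^2$. By Chebyshev's inequality, its density on $[t_Y-1,t_Y]$ is at least $e^{-C\ell^2}$. By (5), a group's expected count in $[t_Y-2\ell^3/h,\ t_Y-\ell^3/h]$ is at least $e^{\ell^3-C\ell^2}/h\ge n$. Independence proves property 3.

Finally, $\widetilde{\mathbb E}V=\beta'(1+Y/\sqrt a)$, and the summands of $V$ remain independent. Hoeffding's inequality and (5) bound a group's expected violations of property 4 by $4\exp(h\ell^2-2\sqrt n\,\ell^4)$. A union bound over groups proves the claim.

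**The report along the plug-in line.** Assume properties 1–4, and consider $S+u\widehat\rho$ with $|u|\le3\ell$. Slopes in objective 1 are common to all labels, and slopes in objectives $3,\dots,d$ vanish. In objective 2, the final label has slope zero. Witnesses and omitted labels have respective slopes

$$\beta'\widehat v=\beta'+O(\ell/\sqrt n),\qquad \frac{n(1-\bar y)}{(n-1)\widehat v}\,V=V+O(\ell/\sqrt n).$$

For a sufficiently large constant $C_2$, put

$$\Theta=\tau(T-z_0)+\beta_*Y,\qquad \omega=C_2\ell^3n^{-1/4}.$$

Reported labels are incomparable throughout the segment. Between groups, including the final label, objective 1 increases while objective 2 decreases. Within a group, objective 1 increases while objective 3 decreases. In objectives $3,\dots,d$, every reported label exceeds every omitted label.

*If $\Theta>\omega$, the report is $P$ throughout the segment.* Take an omitted label in group $b$ and put $v=|\tau\zeta_1|$.

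Suppose first that $v\le g/4$. All witnesses of its group exceed it in objective 1. By properties 2 and 4, and $|V|\le1/2$, its second score is at most

$$t_Y-b\ell^2+\beta'u+C\ell^3n^{-1/4}.$$

The group's best witness has second score at least $t_Y-b\ell^2+\beta'u+\Theta-C\ell^2/\sqrt n$, and so dominates it.

Suppose next that $v>g/4$. Use a witness in group $b+\lceil v/g\rceil$, or the final label if this index exceeds $R$. It is larger in objective 1. By property 2, its advantage in objective 2 is at least

$$v^2/(4h)-5v\ell^2/g-C\ell .$$

This is positive for large $n$, because $g\ge cn^{3/8}$ and $h\le\sqrt n$.

*If $\Theta<-\omega$, the report at $u=0$ is not $P$.* In the group attaining $T$, take the omitted label from property 3. Property 2 gives $\zeta_1^2\le12\ell^3$, so it exceeds all witnesses of earlier groups in objective 1. In objective 2, it exceeds its own group's witnesses, all later witnesses and the final label. It has no reported dominator.

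**The bias.** The density bound gives $\mathbb P(|\Theta|\le\omega)\le C\omega\Gamma_s$. Outside probability $C\omega\Gamma_s=o(1)$, the report is therefore $P$ exactly when $\Theta>0$. By symmetry of $Y$,

$$\pi\ge\mathbb P(T>z_2)\,\mathbb P(\beta_*Y\ge0)-o(1)\ge1/5 .$$

When $\Theta>\omega$ and properties 1–4 hold, $\widehat E\supset[-\ell,\ell]$. Hence

$$G=\Phi(\sqrt fY+\sqrt{1-f}H)+O(\ell^2/\sqrt n).$$

Define

$$\mu(y)=\mathbb E\Phi(\sqrt fy+\sqrt{1-f}H)-\tfrac12,\qquad p(y)=\mathbb P\{\tau(T-z_0)+\beta_*y>0\}.$$

The function $\mu$ is odd and increasing, with $\mu(1)\ge c$, and $p$ is monotone. Symmetry of $Y$ and (4) give

$$|\mathbb E\,\mu(Y)p(Y)|\ge\mu(1)\,\mathbb P(Y\ge1)\,|p(1)-p(-1)|\ge c\min(1,\vartheta\Gamma_s).$$

Integrating the conditional distribution function of $G$ now yields

$$\Delta\ge\big|\mathbb E[G-\tfrac12;\ \widehat{\mathcal P}(S)=P]\big|\ge c\min(1,\vartheta\Gamma_s)-C\omega\Gamma_s .$$

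The assumption on $K$ gives $\vartheta\ge cn^{-1/4}\ell^{7/2}$. Thus $\omega=o(\vartheta)$, and the last term is negligible. Since $\min(1,\vartheta\Gamma_s)\ge c\min(1,\varrho)$, the theorem follows. □

### A.6 Proof of Corollary 1

First, a non-rare report has polynomial size. Partition $[-\sqrt a,\sqrt a]^d$ into $N_0\le Cn^{d/2}$ boxes of side at most $\tau$. Given the records, at least $(|P|-N_0)/2$ disjoint pairs of reported rows of $x$ share a box. Jitter makes each pair comparable with probability at least $\overline\Phi(1)^d$, independently. Hence $\pi\ge1/5$ forces $|P|\le Cn^{d/2}$.

Every report in the definition of $\Delta_n^*(K,s)$ therefore has

$$\delta\le C\varrho+C\,\Gamma_{\bar s}\,n^{-1/4}\log n .$$

The second term tends to zero, and it is $O(\varrho)$ in the range of Theorem 3. Theorem 2 gives sufficiency and the stated upper bound.

If $\varrho$ does not tend to zero, then $\log K_n\ge cn/\log^3n$ along a subsequence on which $\varrho$ is bounded below. Theorem 3 applies there and gives necessity. Taking $s_n=\max(K_n,n)$ removes the restriction on report size. □
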